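# Condensation of Synaptic Weights under the Sparseness-Enforcing Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse connectivity can be imposed on a neuron by alternating stochastic gradient steps with a projection onto the vectors of prescribed Hoyer sparseness $\sigma$. This paper asks on which of these vectors the procedure settles. For Gaussian samples in high dimension $n$, the answer is a phase transition, governed by a number $\theta$ that is computed from a scalar recursion. If $\theta<0$, all weights become small. If $\theta>0$, then from every initial vector a single weight acquires the share $\theta$ of the squared norm within $\sqrt n\log^2n$ steps, and keeps it for any polynomial time. The time bound is optimal up to logarithmic factors. Without signal and for small steps, $\theta$ approaches $1-2(1-\sigma)^2$. At $\sigma=0.75$, one synapse then carries seven eighths of the squared norm, and almost none of the others vanishes. The proof requires neither reversibility nor a formula for the stationary distribution.

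## 1. Introduction

A neuron is sparsely connected if it listens to few of its possible inputs. Thom and Palm (2013) train such neurons by repeatedly projecting their weight vectors onto a set of fixed sparseness. They point out that, in contrast to pruning, a deleted connection can reappear. Gradient noise therefore creates and destroys connections for as long as learning lasts. It does not seem to have been asked where this turnover leads.

### 1.1 Two Ways of Being Sparse

A unit vector $w\in\mathbb R^n$ has sparseness $\sigma\in(0,1)$ in the sense of Hoyer (2004) if
$$\|w\|_1=\sqrt n-\sigma(\sqrt n-1).$$
Let $\pi$ be the Euclidean projection onto the set of these vectors, and $\pi_{\ge0}$ the projection onto its non-negative part.

The constraint can be met in very different ways. One vector has about $(1-\sigma)^2n$ entries of equal size and zeros elsewhere, which is the intended meaning of sparse connectivity. Another has one entry of order one and $n-1$ small nonzero entries. The measure does not distinguish between them, so the choice is left to the learning dynamics.

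### 1.2 Contributions of this Paper

Section 2 determines this choice for a single neuron trained on Gaussian samples. It gives the exact boundary between two phases, the limiting distribution of the weights in each, and the size and formation time of the dominant weight. All results hold for every initialization. Section 3 compares them with earlier work, in particular with the theorem of Chatterjee (2017) on uniformly distributed points of the same set.

The proofs are collected in the appendices. Appendix A contains the prerequisites and Appendix B treats the phase without a dominant weight. Appendix C shows how the excess norm gathers in ever fewer weights, and Appendix D eliminates all of these but one.

## 2. Long-Term Behavior of Projected Gradient Descent

### 2.1 Learning Rule

Fix $\sigma\in(0,1)$ and a step size $\eta>0$. The samples are $\mu+\xi_s$, where $\mu\in\mathbb R^n$ is the signal and $\xi_0,\xi_1,\dots$ are independent standard Gaussian vectors. Projected stochastic gradient descent for the loss $-w^Tx$ on a sample $x$ reads
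$$w_{s+1}=\Pi\big(w_s+\eta n^{-1/2}(\mu+\xi_s)\big).\tag{1}$$
Projecting only once per block of samples amounts to rescaling $\eta$ and $\mu$. Two cases are considered.

- **Case (U).** $\Pi=\pi$ and $\mu=0$.
- **Case (N).** $\Pi=\pi_{\ge0}$. The entries of $\mu$ are drawn once, independently, from a compactly supported distribution whose largest value has probability $q>0$.

Since $\pi_{\ge0}$ ignores a common shift of all entries, the largest value is taken to be zero, so that $\mu\le0$. In case (U) put $q=1$. The initial vector $w_0$ is any feasible vector. It may be random and depend on $\mu$, and both are independent of the noise.

Put $X_s:=\sqrt n\,|w_s|/\eta$. The entries of $X_s$ have mean $a+O(n^{-1/2})$ and mean square $b$, where
$$a:=(1-\sigma)/\eta,\qquad b:=1/\eta^2 .$$
Let $\varphi(x):=x$ in case (N) and $\varphi(x):=|x|$ in case (U), where the signs of $w_s$ are absorbed into $\xi_s$. The projection is a shrinkage followed by a rescaling (Lemma 5), so (1) becomes
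$$X_{s+1}=g_s\big(\varphi(X_s+\mu+\xi_s)-t_s\big)_+ .\tag{2}$$
The *gain* $g_s>0$ and the *threshold* $t_s$ are the two scalars that restore the constraints. They are the only link between the coordinates.

### 2.2 A Single Synapse

Freezing gain and threshold leaves the scalar Markov chain
$$Y_{s+1}=\gamma\big(\varphi(Y_s+\mu+\xi_s)-\tau\big)_+ .\tag{3}$$

**Proposition 1.** *Let $0<\gamma<1$ and $\tau\in\mathbb R$, or $\gamma=1$ and $\tau>0$.*

*(a) For every value of $\mu$, the chain (3) has a unique stationary law. Its average $\nu_{\gamma,\tau}$ over $\mu$ has an exponential moment.*

*(b) There is a unique $\tau^*>0$ such that $\nu_{1,\tau^*}$ has mean $a$. Let $b^*$ be the second moment of this law, and put*
$$\theta:=1-b^*/b.\tag{4}$$

*(c) If $\theta<0$, then some $\nu_{\gamma,\tau}$ with $\gamma<1$ has mean $a$ and second moment $b$.*

*(d) As $\eta\to\infty$, $\theta\to-\infty$. As $\eta\to0$, $\theta\to1-2(1-\sigma)^2/q$, and if $q=1$ then also $\nu_{1,\tau^*}(\{0\})\to0$.*

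In case (N) with $\gamma=1$, (3) is the waiting time recursion of Lindley (1952). By the formula of Spitzer (1956), the stationary mean and variance given $\mu$ are
$$\sum_{j\ge1}\frac1j\,\mathbb E\big(\sqrt j\,\xi-j(\tau-\mu)\big)_+^p$$
for $p=1$ and $p=2$, respectively. This makes $\theta$ explicit up to solving one monotone equation.

### 2.3 The Two Phases

If $\theta>0$, independent synapses with the correct $L_1$ norm cannot supply the required $L_2$ norm. The main result states that the entire deficit goes to one weight.

**Theorem 2.** *Let $\theta>0$ and fix $k\ge1$. With probability tending to one as $n\to\infty$, there is an index $i^*$ such that the following holds for all $s$ with $\sqrt n\log^2n\le s\le n^k$:*

*(a) $w_s(i^*)^2=\theta+o(1)$.*

*(b) $|w_s(i)|\le Cn^{-1/2}\log^2n$ for all $i\ne i^*$.*

*(c) The empirical distribution of the entries of $X_s$ is at Wasserstein-1 distance $o(1)$ from $\nu_{1,\tau^*}$.*

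*The estimates are uniform in $s$ and $w_0$. Conversely, for suitable $w_0$ and with probability tending to one, two weights remain bounded away from zero up to time $\sqrt n/\log^2n$.*

Because $w_0$ is arbitrary, (a)–(c) also hold at any given later time and under every stationary distribution.

**Theorem 3.** *Let $\theta<0$ and let $s=s(n)\to\infty$ at any rate. Then the empirical distribution of the entries of $X_s$ converges in probability, in the Wasserstein-2 distance, to the law from Proposition 1(c). Moreover, $\max_i|w_s(i)|\to0$ in probability.*

If $2(1-\sigma)^2<q$, both phases occur by Proposition 1(d), and it is the *small* step sizes that produce the dominant weight. Without signal, they also remove the zeros.

**Corollary 4.** *Let $\mu=0$, $\sigma>1-1/\sqrt2$ and $\epsilon>0$. For every sufficiently small $\eta$ and any times $s(n)\ge\sqrt n\log^2n$, with probability tending to one, the largest squared weight is within $\epsilon$ of $1-2(1-\sigma)^2$ and fewer than $\epsilon n$ weights vanish.*

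This follows from Proposition 1(d), Theorem 2 and the portmanteau theorem for the closed set $\{0\}$. For the value $\sigma=0.75$ used by Thom and Palm (2013), the limiting share is $7/8$.

The mechanism is as follows. The threshold takes the same amount from every large weight, whereas the gain refunds it in proportion to size. Differences between large weights are thus amplified. The difficulty is that gain and threshold depend on the noise, and might conceivably steer these differences back to zero. For five weights this is excluded by the transience of random walks in three dimensions. The last competitors require a precise estimate of the threshold.

## 3. Related Work

The closest result is due to Chatterjee (2017), following the physical analysis of Rumpf (2004). In the present normalization, a uniformly distributed point of the constraint set has a single entry of squared size $1-2(1-\sigma)^2+o(1)$ if $\sigma>1-1/\sqrt2$, and no macroscopic entry otherwise. Nam (2020) treats more general constraints. These are static results, obtained by conditioning independent variables.

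Chatterjee's value reappears here as the limit $\eta\to0$ without signal. At a fixed step size, no formula for the stationary distribution of (1) is available, and the phase boundary depends on both step size and signal. Theorem 2 also shows that the condensate is reached from every state, and how fast.

Coarsening under the same two conservation laws was studied numerically and heuristically by Iubini, Politi and Politi (2014) for a different dynamics. The formation of a condensate has been analyzed rigorously for inclusion and zero-range processes on a fixed finite set of sites (Grosskinsky, Redig and Vafayi, 2013; Beltrán, Choi and Landim, 2026). Those models have stationary laws of product form.

Constant loss combined with proportional gain also drives the coarsening model of Carr and Penrose (1998) and the competition caused by subtractive normalization in Hebbian learning (Miller and MacKay, 1994). The shrinkage representation of the projection is due to Thom, Rapp and Palm (2015). Comparing two reflected processes under the same noise goes back to Tanaka (1979). Dividing out the accumulated normalization is a known device for spherical gradient descent. It is used in arXiv:2612.11027 to show that iterates stay delocalized when only the $L_2$ norm is constrained.

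## 4. Conclusions

A constraint on Hoyer's measure does not by itself keep the number of connections small under noisy learning. In an exactly determined parameter range, the dynamics meets the constraint with one dominant synapse. Since this takes at most about $\sqrt n$ steps, it is sensible to monitor the largest weight along with $\sigma$.

The results concern one neuron with a linear loss in the limit of high dimension. The boundary case $\theta=0$, signed weights with nonzero signal, and full networks are not covered.

## Appendix A. Notation and Prerequisites

Functions of vectors act entrywise. For $x\in\mathbb R^n$ and an index set $A$, write
$$\langle x\rangle:=\frac1n\sum_ix(i),\qquad\|x\|^2:=\langle x^2\rangle,\qquad\|x\|_A^2:=\frac1n\sum_{i\in A}x(i)^2 .$$
Positive constants $c,C$ depend only on $\sigma$, $\eta$ and the law of $\mu$, and $n$ is large. An event is *negligible* if its probability is $O(n^{-p})$ for every $p$. It holds *with high probability* if its probability tends to one. Further,
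$$\varepsilon_n:=n^{-1/2}\log n,\qquad G(r,s):=g_r\cdots g_{s-1},\qquad U_s:=\varphi(X_s+\mu+\xi_s).$$
Note that $G(r,s)$ is determined before $\xi_s$ is drawn.

Almost surely $U_s$ has distinct entries. In case (U), $|\pi(x)|=\pi_{\ge0}(|x|)$ by Thom and Palm (2013, Appendix B). Hence (2) follows from the next statement, whose short proof is included for completeness.

**Lemma 5.** *Let $U$ have distinct entries and let $n^{-1/2}<a_n/\sqrt b<1$. The projection of $U$ onto $\{z\ge0:\langle z\rangle=a_n,\ \|z\|^2=b\}$ is unique and has the form $g(U-t)_+$ with $g>0$.*

**Proof.** The ratio $\langle(U-t)_+\rangle/\|(U-t)_+\|$ is continuous for $t<\max U$. It tends to $1$ as $t\to-\infty$ and equals $n^{-1/2}$ near $\max U$. Choose $t$ such that it equals $a_n/\sqrt b$. The projection maximizes $\langle Uz\rangle$, and
$$\langle Uz\rangle\le ta_n+\langle(U-t)_+z\rangle\le ta_n+\sqrt b\,\|(U-t)_+\|.$$
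Equality holds exactly for the feasible multiple of $(U-t)_+$. ∎

**Proof of Proposition 1.** Put $\kappa:=\gamma\tau$, so that $Y'=(\gamma\varphi(Y+\mu+\xi)-\kappa)_+$. This also makes sense for $\gamma=0$.

(a) For small $\vartheta>0$,
$$\mathbb E[e^{\vartheta Y'}\mid Y=y]\le C+e^{\vartheta\gamma y-\vartheta\kappa+\vartheta^2/2}\le C'+(1-c)e^{\vartheta y},$$
uniformly in $\mu\le0$ and locally uniformly in $(\gamma,\kappa)$. As the kernel is weakly continuous, a stationary law exists and satisfies $\mathbb Ee^{\vartheta Y}\le C'/c$. It is unique because the transition laws from any two points are equivalent. Uniqueness and the exponential bound imply that its moments are continuous in $(\gamma,\kappa)$.

(b) The law of $\varphi(y+\mu+\xi)$ increases stochastically with $y\ge0$. Hence the stationary law decreases with $\kappa$. The identity $\mathbb EY=\mathbb E(\gamma\varphi(Y+\mu+\xi)-\kappa)_+$ then shows that the mean decreases strictly while positive, and tends to $0$ as $\kappa\to\infty$. For $\gamma<1$ it tends to $\infty$ as $\kappa\to-\infty$.

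Now let $\gamma=1$, $\mu=0$ and $\tau\downarrow0$. Since $Y'\ge0$ and $Y'\ge Y+\xi-\tau$, stationarity gives $\mathbb E(Y+\xi)_-\le\tau$. Thus $Y\to\infty$ in probability. The variables $Y'$ and $Y+\xi-\tau$ differ only if $Y+\xi<\tau$, and then both have modulus at most $|\xi|+2\tau$. Consequently,
$$\mathbb EY^p=\mathbb E(Y+\xi-\tau)^p+o(1).$$
Taking $p=2$ and then $p=3$ yields $\tau\,\mathbb EY\to1/2$ and $\tau^2\,\mathbb EY^2\to1/2$. For $\mu<0$, the moments are dominated by those for $\mu=0$ and remain bounded as $\tau\downarrow0$. After averaging over $\mu$, both limits are therefore $q/2$. In particular the mean is unbounded, which proves (b).

(c) For $\gamma\in[0,1]$ let $\kappa(\gamma)$ be the parameter giving mean $a$. It is continuous by strict monotonicity. Along this curve the second moment passes from $a^2<b$ at $\gamma=0$ to $b^*>b$ at $\gamma=1$.

(d) It is $\theta=1-(1-\sigma)^2b^*/a^2$. If $\eta\to0$, then $\tau^*\to0$, and the claims follow from the proof of (b). If $\eta\to\infty$, then $\tau^*\to\infty$ and $b^*/a^2\ge1/\mathbb P(Y>0)\to\infty$. ∎

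## Appendix B. Comparison with Independent Synapses

Let $(\gamma,\tau)$ be $(1,\tau^*)$ if $\theta>0$, and the pair from Proposition 1(c) if $\theta<0$. Run (3) in every coordinate, started in its stationary law and driven by the same signal and noise as $X$. The entries of the vector $Y_s$ are then independent with law $\nu:=\nu_{\gamma,\tau}$. Put
$$\tilde U_s:=\varphi(Y_s+\mu+\xi_s),\qquad\delta_s:=X_s-Y_s,$$
so that $|U_s-\tilde U_s|\le|\delta_s|$.

**Lemma 6.** *For every $s$, the following holds outside a negligible event:*

*(a) $\max|\xi_s|\le\log n$, $\langle\xi_s^4\rangle\le4$, $\max Y_s\le\log^2n$ and $\langle Y_s^{20}\rangle\le C$.*

*(b) $\langle Y_s\rangle$ and $\|Y_s\|^2$ are within $\varepsilon_n$ of the first two moments of $\nu$.*

*(c) $|t_s|\le C$ and $c\le g_s\le C$, and at least $cn$ entries of $\tilde U_s$ exceed $\max(t_s,\tau)$.*

**Proof.** Parts (a) and (b) follow from the tail bounds, truncation and Bernstein's inequality. They give $\|U_s\|\le C$. The ratio in the proof of Lemma 5 is at most $\|U_s\|/t$ for $t>0$, by the Cauchy–Schwarz and Markov inequalities. For $t<0$ it is at least $(|t|-\|U_s\|)/(|t|+\|U_s\|)$. At $t_s$ it equals $1-\sigma+o(1)$, so $|t_s|\le C$. Hence $1/g_s=\|(U_s-t_s)_+\|/\sqrt b\le C$.

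Outside a negligible event, a positive fraction of the entries of $\xi_s$ exceeds any prescribed constant. For a suitable constant, both $U_s$ and $\tilde U_s$ exceed $\max(t_s,\tau)+1$ on these entries. This gives the remaining claims. ∎

As long as (c) holds, $X_{u+1}\ge g_u(X_u+\xi_u-C)$, and therefore
$$\frac{X_s}{G(r,s)}\ge X_r+\sum_{u=r}^{s-1}\frac{\xi_u-C}{G(r,u)}.\tag{5}$$
This prevents the accumulated gain from growing exponentially.

**Lemma 7.** *For every $\epsilon>0$ there is $C_\epsilon\ge1$ such that, for every fixed $T$, with high probability $G(0,T)\le C_\epsilon e^{\epsilon T}$.*

**Proof.** Let $r\in\{0,\dots,T\}$ minimize $\log G(0,r)-\epsilon r$. Then $G(0,r)\le e^{\epsilon r}$, and $G(r,r+j)\ge e^{\epsilon j}$ for $j\le T-r$. If $r=T$, the claim follows.

Otherwise consider the coordinates with $\xi_r(i)\ge K$ and $\xi_{r+j}(i)\ge-j$ for all $j\ge1$. For $K=K(\epsilon)$ large, (5) gives
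$$X_T(i)/G(r,T)\ge K-C-\sum_{j\ge1}(j+C)e^{-\epsilon j}\ge1 .$$
For fixed $r$, the condition on a coordinate has a positive probability $2p_\epsilon$. With high probability it is met by at least $p_\epsilon n$ coordinates for each $r<T$. Then $p_\epsilon G(r,T)\le\langle X_T\rangle\le C$. ∎

For a single step, drop the time index and mark the next time by a prime. Then
$$U-X'/g=t-(t-U)_+,\qquad\tilde U-Y'/\gamma=\tau-(\tau-\tilde U)_+ .$$
Subtract, multiply by $\delta'=X'-Y'$, and use $(t-U)_+X'=(\tau-\tilde U)_+Y'=0$. This yields, entrywise,
$$(U-\tilde U)\delta'\ge(X'/g-Y'/\gamma)\delta'+(t-\tau)\delta'+(\tau-\tilde U)_+X'.\tag{6}$$

**Proof of Theorem 3.** Here $\langle\delta'\rangle$ and $\|X'\|^2-\|Y'\|^2$ are both $O(\varepsilon_n)$. Averaging (6) gives
$$\tfrac12(1/g+1/\gamma)\|\delta'\|^2\le\|\delta\|\|\delta'\|+C\varepsilon_n .$$
By the inequality of arithmetic and geometric means, $\|\delta'\|\le\sqrt{g\gamma}\,\|\delta\|+C\sqrt{\varepsilon_n}$. For fixed $T$, Lemma 7 now gives, with high probability,
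$$\|\delta_T\|\le C\sqrt{C_\epsilon}\,(e^\epsilon\gamma)^{T/2}+o(1).$$
Choose $\epsilon<\log(1/\gamma)$ and start the coupling at time $s-T$. The entries of $Y$ form an independent sample from $\nu$, and $T$ is arbitrary, so the first claim follows. The second follows from $\max X\le\sqrt n\|\delta\|+\max Y$. ∎

## Appendix C. Formation of the Condensate

From now on $\gamma=1$, $\tau=\tau^*$ and $\Delta:=b-b^*>0$.

### C.1 A Lyapunov Function

The distance $\|\delta_s\|$ can no longer tend to zero, as the norms of $X$ and $Y$ differ. Its role is taken by
$$V_s:=\|\delta_s\|^2+\Delta\in[\Delta,C].$$
Put $d_s:=\min(|\delta_s|,1)$ and $\psi_s:=\langle d_s^3e^{-Y_s^2}\rangle$.

**Lemma 8.** *For every $s$, the following holds outside a negligible event:*

*(a) $\log(V_{s+1}/V_s)+c\psi_s\le\log g_s+C\varepsilon_n$.*

*(b) $|t_s-\tau|\le C\big(|g_s-1|+\langle|\delta_s|\rangle+\varepsilon_n\big)$.*

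**Proof.** (a) Using $2X'\delta'=\delta'^2+X'^2-Y'^2$, inequality (6) can be rearranged to
$$\delta^2-\delta'^2\ge(1/g-1)(\delta'^2+X'^2-Y'^2)+2(t-\tau)\delta'+R,\tag{7}$$
where
$$R:=\big[\delta^2-(U-\tilde U)^2\big]+(U-\tilde U-\delta')^2+2(\tau-\tilde U)_+X'$$
is a sum of three non-negative terms. Averaging gives $V'/g\le V-\langle R\rangle+C\varepsilon_n$.

In case (N), consider a coordinate with $Y+\xi\le-1$. There $Y'=0$ and $R\ge(\delta-X')^2+2X'\ge d^2$.

In case (U), consider a coordinate with $-\operatorname{sgn}(\delta)(Y+\xi)\in[d/3,2d/3]$. There $X+\xi$ and $Y+\xi$ have opposite signs, and $R\ge4U\tilde U\ge4d^2/9$.

Given the past, these events are independent across coordinates and have probability at least $c\,d\,e^{-Y^2}$. By Hoeffding's inequality, $\langle R\rangle\ge c\psi-\varepsilon_n$ outside a negligible event. Taking logarithms proves (a).

(b) Lemma 6(c) gives $c|t-\tau|\le|\langle(\tilde U-t)_+\rangle-\langle(\tilde U-\tau)_+\rangle|$. The first mean is within $\langle|\delta|\rangle$ of $\langle X'\rangle/g$, and the second is $\langle Y'\rangle$. ∎

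Let $\Omega$ be the event that the conclusions of Lemmas 6 and 8 hold for all $s\le n^{k+1}$. Its complement is negligible, and all times considered below lie in this range.

For an index set $A$, put $\beta_s(A):=\|\delta_s\|_{A^C}$. Splitting the coordinates according to whether $Y_s\le y$ shows that on $\Omega$
$$\langle d_s\rangle\le(e^{y^2}\psi_s)^{1/3}+Cy^{-20}\qquad(y>0).\tag{8}$$
If $X_s\le H$ outside $A$, where $H\ge1$, then splitting at $Y_s=H$ gives
$$\beta_s(A)^2\le H^2\langle d_s\rangle+CH^{-2}.\tag{9}$$

In the following, $m$ is an integer with $m_0\le m\le n^{1/4}$, where $m_0$ is a sufficiently large constant. The next result shows that a small set which carries the excess norm pins gain and threshold for a while.

**Lemma 9.** *Let $|A|\le2nm^{-6}$ and $\beta_r(A)\le1/\log m$. Then on $\Omega$:*

*(a) For $r\le s\le r+2m$, each of*
$$|G(r,s)-1|,\quad|g_s-1|,\quad|t_s-\tau|,\quad\langle|\delta_s|\rangle,\quad\big|\|X_s\|_A^2-\Delta\big|$$
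*is at most $C(\log m)^{-1/2}$.*

*(b) Some $s\in(r,r+m]$ satisfies $\langle d_s\rangle\le C(\log m)^{-10}$.*

**Proof.** (a) Let $u:=1/\log m$, $r\le s\le r+2m+1$ and $G:=G(r,s)$. Lemma 8(a) gives $V_s\le GV_re^{Cm\varepsilon_n}$, and in particular $G\ge c$.

By Hölder's inequality, the norms of $Y_s$ and of $|\xi_s|+C$ on $A$ are $O(m^{-3/2})$. Hence $\|X_r\|_{A^C}^2=b^*+O(u)$, which gives
$$\|X_r\|_A^2=\Delta+O(u),\qquad V_r=2\Delta+O(u).$$
The sum in (5) has norm $O(m^{-1/2})$ on $A$, so $\|X_s\|_A\ge G(\sqrt\Delta-Cu)$. It follows that $G\le C$ and
$$\beta_s(A)^2+\Delta G^2+\Delta-Cu\le V_s\le2\Delta G+Cu .$$
Thus $\beta_s(A)^2+\Delta(G-1)^2\le Cu$. This bounds $|G-1|$, $|g_s-1|$ and the deviation of $\|X_s\|_A^2=b-\|X_s\|_{A^C}^2$ from $\Delta$. Finally, $\langle|\delta_s|\rangle\le\beta_s(A)+Cm^{-3}$, and Lemma 8(b) bounds $|t_s-\tau|$.

(b) By (a) and Lemma 8(a), $\psi_{r+1}+\dots+\psi_{r+m}\le C$. Apply (8) to the smallest term with $y^2=\frac12\log m$. ∎

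### C.2 Small Weights Stay Small

Call step $s$ *calm* if $1/2\le g_s\le2$ and $|t_s-\tau|\le\tau/2$. Coordinate $i$ is *reset* in step $s$ if $X_s(i)+\mu(i)+\xi_s(i)\le2\tau+2$. In a calm step, a reset coordinate satisfies $X_{s+1}(i)\le C(1+|\xi_s(i)|)$. Every other coordinate satisfies $X_{s+1}(i)\ge1$ and
$$X_{s+1}(i)=g_s\big(X_s(i)+\mu(i)+\xi_s(i)-t_s\big).\tag{10}$$

If numbers $\omega_u\in[0,2]$ are determined before $\xi_u$ is drawn, then
$$\mathbb P\Big(\sup_s\sum_{u=r}^{s-1}\omega_u\big(\xi_u(i)-\tau/4\big)>v\Big)\le e^{-\tau v/4},\tag{11}$$
because the exponential of $\tau/4$ times the sum is a supermartingale.

Put $h:=\log^2m$. A time $r$ is *$m$-good* if the set $A_0:=\{i:X_r(i)>h\}$ satisfies
$$|A_0|\le nm^{-6},\qquad\beta_r(A_0)\le1/\log m .$$
Fix an $m$-good stopping time $r$ and a horizon $T$. Let $\omega(r',u)$ be $1/G(r',u)$ clipped to $[1/2,2]$. Coordinate $i$ is *wild* if for some $r\le r'<s\le r+T$
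$$|\xi_{r'}(i)|>h\quad\text{or}\quad\sum_{u=r'}^{s-1}\omega(r',u)\big(\xi_u(i)-\tau/4\big)>h .$$
By (11), this has probability at most $CTe^{-ch}$.

**Lemma 10.** *There is a constant integer $J\ge2$ with the following property. Suppose that $\Omega$ holds and at most $nm^{-6}$ coordinates are wild. Let $A$ be the union of $A_0$ and the wild coordinates. Then:*

*(a) The last four bounds of Lemma 9(a) hold throughout $[r,r+T]$.*

*(b) For $s\in[r,r+T]$, a coordinate that is not wild satisfies $X_s(i)\le J^2h$, provided that it lies outside $A_0$ or was reset in one of the steps $r,\dots,s-1$.*

*(c) Any $m$ consecutive times in $(r,r+T]$ include one with $\langle d_s\rangle\le C(\log m)^{-10}$.*

**Proof.** Suppose first that, up to some time $s^*\le r+T$, all steps are calm and $G(r',s)\in[1/2,2]$ whenever $r\le r'\le s\le\min(r'+m,s^*)$. If a coordinate that is not wild obeys (10) in the steps $r',\dots,s-1$ of such an interval, then $\mu\le0$ and $t_u\ge\tau/2$ give
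$$0\le X_s(i)/G(r',s)\le X_{r'}(i)+h-\tau(s-r')/8.\tag{12}$$
A stretch without resets that starts at height at most $Ch$ therefore ends within $C'h<m$ steps, and stays below $C'h$. This proves (b) up to time $s^*$, with $J$ independent of $m$.

The supposition is now verified by induction. Assume that $r=r_0<\dots<r_j\le r+T$ have gaps at most $m$ and satisfy $\beta_{r_l}(A)\le1/\log m$. Every interval of length at most $m$ in $[r,r_j+m]$ lies in some $[r_l,r_l+2m]$. Hence Lemma 9(a) yields the supposition, and (a), up to time $\min(r_j+m,r+T)$.

Lemma 9(b) provides $r_{j+1}\in(r_j,r_j+m]$ with $\langle d_{r_{j+1}}\rangle\le C(\log m)^{-10}$. If $r_{j+1}>r+T$, the proof is complete. Otherwise (b) and (9) with $H=J^2h$ give $\beta_{r_{j+1}}(A)\le C(\log m)^{-2}$, and the induction continues. ∎

### C.3 Five Weights Cannot Survive Together

The next estimate holds regardless of how gain and threshold react to the noise.

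**Lemma 11.** *Let $I$ consist of five coordinates and let $H\ge1$. From any initial state, the probability that the steps $0,\dots,T-1$ are calm, that no coordinate of $I$ is reset in them, and that $X_s\le H$ on $I$ for $1\le s\le T$, is at most $CH^2e^{-cT/H}$.*

**Proof.** Fix $i\in I$. On the event in question, (10) gives
$$\log X_{s+1}(i)\le\log X_s(i)+\log g_s+\frac{\xi_s(i)-\tau/2}{X_s(i)}\qquad(1\le s<T).$$
Apply (11) with $v:=\tau(T-1)/(8H)$ and the weights $1/X_s(i)$ clipped to $[1/H,1]$. Outside an event of probability $e^{-\tau v/4}$, summation gives $0\le\log H+\log G(1,T)+v-2v$. Thus $G(0,T)\ge e^v/(2H)$.

Let $P$ be the orthogonal projection onto a three-dimensional subspace of $\mathbb R^I$ that is orthogonal to the constant vectors and to $\mu|_I$. Define, on the whole probability space,
$$Z:=PX_0+\sum_{s<T}\frac{P\xi_s}{G(0,s)} .$$
On the event in question, $Z=PX_T/G(0,T)$, so its Euclidean length satisfies $|Z|\le CH^2e^{-v}$.

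Each increment of $Z$ is conditionally an isotropic Gaussian vector in three dimensions, where $1/|z|$ is superharmonic. Hence $\mathbb E|Z|^{-1}\le\mathbb E|PX_0+P\xi_0|^{-1}\le1$. Markov's inequality completes the proof. ∎

### C.4 Passage through the Scales

Lemma 10 keeps new large weights from appearing, and Lemma 11 removes old ones. Together they lead from one scale to the next.

**Lemma 12.** *Let $\bar m$ be the first of $m_0,m_0^J,m_0^{J^2},\dots$ that exceeds $n^{1/(100J)}$. With probability at least $1-2/m_0-o(1)$, the first $\bar m$-good time is at most $n^{1/5}$.*

**Proof.** By Lemmas 7 and 8(a), for fixed $\epsilon$ and $T$, with high probability
$$\min_{s<T}\psi_s\le C\big(\epsilon+(1+\log C_\epsilon)/T\big)+o(1).$$
By (8), $\langle d_s\rangle$ therefore falls below any prescribed constant within a bounded time. The fraction of coordinates with $X_s>\log^2m_0$ is at most $\langle d_s\rangle$ plus the fraction with $Y_s>\log^2m_0-1$. With high probability the latter is at most $m_0^{-7}$, by Proposition 1(a). Together with (9), this gives an $m_0$-good time within a bounded number of steps.

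Now let $r$ be an $m$-good stopping time, with $m\le n^{1/(100J)}$. Put $H:=m^{14J}$ and $T_1:=\lceil KH\log H\rceil$, where the constant $K$ makes the bound of Lemma 11 for $T_1$ steps at most $H^{-10}$. Take the horizon $T:=T_1+m\le m^{15J}$. The expected fraction of wild coordinates is at most $m^{-8J}$. Except with probability $m^{-J}$, their fraction is thus at most $m^{-7J}$, and Lemma 10 applies on $\Omega$.

Consider the coordinates that are not reset in the $T_1$ steps starting at $r$. Since $\|X_s\|^2=b$, at most $nbT_1/H^2\le nm^{-7J}$ of them exceed $H$ during this time. If the others number at least $n/H$, then at least $(n/(5H))^5$ sets of five coordinates realize the event of Lemma 11. By Markov's inequality this has probability at most $5^5H^{-5}$.

Otherwise choose $s\in(r+T_1,r+T]$ by Lemma 10(c). By Lemma 10(b), at most $3nm^{-7J}\le nm^{-6J}$ entries of $X_s$ exceed $J^2h=\log^2(m^J)$. By (9), the time $s$ is $m^J$-good.

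Apart from the complement of $\Omega$, this passage fails with probability at most $1/m$. Summed over the scales, the failure probabilities are at most $2/m_0$ and the durations at most $2n^{0.15}$. ∎

## Appendix D. Selection of a Single Weight

Let $r$ be the time from Lemma 12 and put $m:=\bar m$, so that $h$ is of order $\log^2n$. For the horizon $n^k$, with high probability no coordinate is wild.

Let $I_s$ be the set of coordinates that are not reset in the steps $r,\dots,s-1$. These sets decrease with $s$. Lemma 11 with $H=\sqrt{bn}$ and a union bound over all sets of five coordinates show that, with high probability, $|I_s|\le4$ from a time $s_1=r+O(\sqrt n\log n)$ on. Lemma 10 then gives, for $s_1\le s\le n^k$,
$$\max_{i\notin I_s}X_s(i)\le C\log^2n,\qquad\|X_s\|_{I_s}^2=\Delta+o(1),\qquad\langle|\delta_s|\rangle=o(1),\tag{13}$$
and all these steps are calm. The set $A$ could be replaced by $I_s$ because the coordinates in which they differ contribute only $O(m^{-6}\log^4n)$ to the squared norm.

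Put $\ell:=\lceil\log^3n\rceil$. In case (N), with high probability every coordinate of $Y$ vanishes at least once in every interval $[s,s+\ell]$ with $s\le n^k$. Indeed, it starts below $\log^2n$ and has drift at most $-\tau$ while positive.

Let $\Omega'$ be the intersection of $\Omega$ with all the events just described. It has probability at least $1-2/m_0-o(1)$.

### D.1 The Threshold Is Nearly Constant

Two weights with different signals might be kept in balance by small movements of the threshold. The next lemma shows that these movements are too small for that.

**Lemma 13.** *In case (N), let $[s_0,s_0+T]\subseteq[s_1,n^k]$ with $T=O(\sqrt n\log n)$, and suppose that $I_s=I$ is constant on this interval. Then on $\Omega'$*
$$\sum_{s_0\le s<s_0+T}|t_s-\tau|\le n^{1/8}.$$

**Proof.** Write $\varepsilon:=\varepsilon_n$, $B:=I^C$, $\beta:=\|\delta\|_B$ and $\rho:=\|X\|_I\in[c,C]$. By (10) and Lemma 6,
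$$\rho'=g\rho+O(\varepsilon),\qquad\|X\|_B^2-\|Y\|_B^2=\Delta-\rho^2+O(\varepsilon),\qquad\frac1n\sum_{i\in B}\delta(i)=O(\varepsilon).$$
The second identity gives $|\rho^2-\Delta|\le C(\beta+\varepsilon)$. The first identity and Lemma 8(b) then give
$$|g-1|+|t-\tau|\le C(\beta+\beta'+\varepsilon).\tag{14}$$

Sum (7) over $B$, divide by $n$, and use $R\ge(\delta'-\delta)^2$. Since $\beta'^2+\Delta-\rho'^2=O(\beta'+\varepsilon)$, the factor $1/g$ may be replaced by $\rho/\rho'$. This yields
$$\beta^2-\beta'^2\ge\|\delta'-\delta\|_B^2+\Big(\frac\rho{\rho'}-1\Big)(\beta'^2+\Delta-\rho'^2)-C\varepsilon(\beta+\beta'+\varepsilon).$$
Define $F:=\big(\beta^2+(\rho-\sqrt\Delta)^2\big)/\rho$, so that $c\beta^2\le F\le C(\beta^2+\varepsilon^2)$. Dividing by $\rho$ and using $\rho'^2/\rho\ge2\rho'-\rho$ gives
$$F-F'\ge c\|\delta'-\delta\|_B^2-C\varepsilon(\beta+\beta'+\varepsilon).\tag{15}$$

Consider a subinterval $[s,s+\ell]$ and $i\in B$. In case (N), (10) holds as long as the coordinate stays positive. By (12) and (13), $X(i)$ must therefore vanish somewhere in the subinterval, and so does $Y(i)$. Hence $\delta(i)$ takes a non-positive and a non-negative value, and $|\delta(i)|$ is bounded throughout by its total variation. The maximum $M$ of $\beta$ over the subinterval thus satisfies $M^2\le\ell\sum\|\delta'-\delta\|_B^2$. Summing (15) gives
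$$F_s-F_{s+\ell}\ge cM^2/\ell-C\ell\varepsilon(M+\varepsilon)\ge c'F_s/\ell-C'\ell^3\varepsilon^2 .$$
By iteration, $F\le C\ell^4\varepsilon^2$ after the first $C\ell^2\log n$ steps. With (14), the sum in question is at most $C\ell^2\log n+CT\ell^2\varepsilon=O(\log^8n)$. ∎

### D.2 Instability of Several Large Weights

**Lemma 14.** *There is a constant $K$ such that the following holds for $T:=\lceil K\sqrt n\log n\rceil$, any initial state and any set $I$ with $2\le|I|\le4$. The probability that all of the following occur is at most $1-c$:*

*(a) The steps $s<T$ are calm, satisfy $\max|\xi_s|\le\log n$, and reset no coordinate of $I$.*

*(b) $S_s:=\sum_{i\in I}X_s(i)\ge\sqrt{\Delta n}/2$ for all $s\le T$.*

*(c) In case (N), $\sum_{s<T}|t_s-\tau|\le n^{1/8}$.*

**Proof.** On this event, $S_s$ is of order $\sqrt n$ and $S_{s+1}=g_s(S_s+\zeta_s-p_s)$, where
$$\zeta_s:=\sum_{i\in I}\xi_s(i),\qquad p_s:=\sum_{i\in I}(t_s-\mu(i))\in[c,C].$$
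Expanding the logarithm gives
$$\log G(0,s)=\log\frac{S_s}{S_0}+\sum_{u<s}\frac{p_u-\zeta_u}{S_u}+O\Big(\frac{T\log^2n}n\Big).$$
The martingale $\sum_u\zeta_u/\max(S_u,\sqrt{\Delta n}/2)$ has variance $O(T/n)=o(1)$. By Doob's inequality, after removal of an event of probability $o(1)$,
$$ce^{-Cs/\sqrt n}\le1/G(0,s)\le Ce^{-cs/\sqrt n}\qquad(s\le T),\tag{16}$$
with constants independent of $K$.

Let $\omega_s$ be $1/G(0,s)$ clipped to the interval in (16). Let $v\in\mathbb R^I$ be a Euclidean unit vector orthogonal to $(\tau-\mu(i))_{i\in I}$. Define, on the whole probability space,
$$Z:=v^TX_0+\sum_{s<T}\omega_s\,v^T\xi_s .$$
Whenever (a) and (16) hold, (10) gives
$$\frac{v^TX_T}{G(0,T)}=Z+\Big(\sum_{i\in I}v(i)\Big)\sum_{s<T}\omega_s(\tau-t_s).$$
For large $K$, the left side has modulus at most $1$. The last term vanishes in case (U), where $\sum v(i)=0$. In case (N) it is $O(n^{1/8})$ by (c). Hence $|Z|\le Cn^{1/8}$.

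On the other hand, $c\sqrt n\le\sum_{s<T}\omega_s^2\le C\sqrt n$ always holds. Conditionally on $\mu$ and $X_0$, therefore,
$$\mathbb EZ^2\ge(v^TX_0)^2+c\sqrt n,\qquad\mathbb EZ^4\le C\big((v^TX_0)^4+n\big),$$
the latter by Burkholder's inequality. The Paley–Zygmund inequality gives $|Z|\ge cn^{1/4}$ with probability at least $c$, which proves the claim. ∎

### D.3 Proof of Theorem 2

Take $K$ and $T$ from Lemma 14. Starting at $s_1$, consider $L:=\lfloor\log n/(2K)\rfloor$ consecutive blocks of $T$ steps. They end before time $\sqrt n\log^2n$.

Suppose that $\Omega'$ holds and that $|I_s|\ge2$ at the end of the last block. Then $I_s$ changes in at most two blocks. By (13) and Lemma 13, every other block realizes the event of Lemma 14 for the set $I_s$ at its beginning. By the Markov property, this has probability at most $L^2(1-c)^{L-2}=o(1)$.

Hence, with probability at least $1-2/m_0-o(1)$, the set $I_s$ has at most one element for $\sqrt n\log^2n\le s\le n^k$. It is nonempty by (13) and decreasing in $s$, so it equals a fixed set $\{i^*\}$. Since $w_s(i)^2=X_s(i)^2/(bn)$ and $\Delta/b=\theta$, claims (a) and (b) follow from (13).

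The empirical distributions of $X_s$ and $Y_s$ are at Wasserstein-1 distance at most $\langle|\delta_s|\rangle=o(1)$. With high probability, those of $Y_s$ are uniformly close to $\nu$ for $s\le n^k$, by the Dvoretzky–Kiefer–Wolfowitz inequality and the bound on their second moments. This proves (c). The constants in (13) do not depend on $m_0$, which can be taken arbitrarily large, so the probability tends to one.

For the converse, let $X_0$ have two equal entries of order $\sqrt n$, with all other entries equal to each other. Such a feasible vector exists because $a^2<b$. On $\Omega$, Lemma 8(a) gives $G(0,s)\ge c$ for $s\le\sqrt n/\log^2n$. By (5), both entries then remain above $c(c\sqrt n-Cs\log n)\ge c'\sqrt n$. ∎

## References

J. Beltrán, K. Choi and C. Landim. Dimension-decaying diffusion processes as the scaling limit of condensing zero-range processes. arXiv:2601.02935, 2026.

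J. Carr and O. Penrose. Asymptotic behaviour of solutions to a simplified Lifshitz–Slyozov equation. *Physica D*, 124, 1998.

S. Chatterjee. A note about the uniform distribution on the intersection of a simplex and a sphere. *Journal of Topology and Analysis*, 9, 2017. arXiv:1011.4043.

S. Grosskinsky, F. Redig and K. Vafayi. Dynamics of condensation in the symmetric inclusion process. *Electronic Journal of Probability*, 18, 2013.

P. O. Hoyer. Non-negative matrix factorization with sparseness constraints. *Journal of Machine Learning Research*, 5, 2004.

S. Iubini, A. Politi and P. Politi. Coarsening dynamics in a simplified DNLS model. *Journal of Statistical Physics*, 154, 2014.

D. V. Lindley. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 48, 1952.

K. D. Miller and D. J. C. MacKay. The role of constraints in Hebbian learning. *Neural Computation*, 6, 1994.

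K. Nam. Large deviations and localization of the microcanonical ensembles given by multiple constraints. *Annals of Probability*, 48, 2020.

B. Rumpf. Simple statistical explanation for the localization of energy in nonlinear lattices with two conserved quantities. *Physical Review E*, 69, 2004.

F. Spitzer. A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society*, 82, 1956.

H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Mathematical Journal*, 9, 1979.

M. Thom and G. Palm. Sparse activity and sparse connectivity in supervised learning. *Journal of Machine Learning Research*, 14, 2013. arXiv:1603.08367.

M. Thom, M. Rapp and G. Palm. Efficient dictionary learning with sparseness-enforcing projections. *International Journal of Computer Vision*, 114, 2015. arXiv:1604.04767.

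*When does SGD learn a single neuron beyond Gaussian inputs?* arXiv:2612.11027, 2026.
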